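\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathrm{N}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The price of a centred Gaussian prior in Bayesian testing for monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes factor for monotonicity can be formed by splitting a Gaussian process prior into its monotone and non-monotone parts. We determine how small a decrease such a test can detect, in normal regression with known variance and an equally spaced design. Over a H\"older ball of smoothness $s\ge1$, no centred Gaussian prior and no critical value give a separation rate faster than $(\log n/n)^{s/(2s+2)}$, even if both depend on $n$ and $s$. For $1\le s\le2$ a step-function prior attains this rate, which is polynomially slower than the minimax rate $(\log n/n)^{s/(2s+1)}$. We also study a hierarchical version of the constrained smoothing spline of Scott, Shively and Walker, with fixed hyperpriors on the scale and the crossing time. For $1\le s\le 2$ its exact separation rate, under the best critical value, is the still slower $n^{-s^2/\{(s+1)(2s+1)\}}$. For Lipschitz functions, the minimax exponent $1/3$ thus falls to $1/4$ and to $1/6$.
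\end{abstract}

\section{Introduction}

Gaussian processes and Gaussian spline expansions are the usual starting points for Bayesian inference about a regression function. \citet{ssw} showed how to turn them into tests for monotonicity. Their constructions divide the paths of a Gaussian prior according to the sign of the derivative, and then reweight the pieces so that monotonicity has a chosen prior probability. With critical values calibrated by simulation, the tests compared well with frequentist competitors. The accompanying theory concerns consistency at a fixed function, under a condition that makes the prior mass of alternatives near the null exponentially small. It leaves open how small a departure from monotonicity can be detected, and how much could be gained from a better process or a better critical value.

This paper answers these questions. Our main result is a lower bound that holds for all centred Gaussian priors and all critical values at once. For smoothness between one and two it is sharp, including its logarithmic factor. Our second result is the exact rate, in the same range, for a constrained smoothing spline with hyperpriors of the form used by \citet{ssw}.

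Throughout, $y_i=f(x_i)+\epsilon_i$, where $x_i=i/n$ for $i=1,\dots,n$ and the $\epsilon_i$ are independent $\N(0,1)$ variables. Write $P_f$ for the law of $y$. Let $\F_1$ be the set of non-decreasing functions on $[0,1]$ and $\F_2$ its complement. We measure departures from $\F_1$ by the largest decrease,
\[
D(f)=\sup_{x\le x'}\{f(x)-f(x')\}.
\]
For $s\ge1$, $L>0$ and $p=\lceil s\rceil-1$, the H\"older ball $\Hol=\Hol(s,L)$ consists of the functions whose derivatives of orders $0,\dots,p$ are bounded by $L$ and which satisfy $|f^{(p)}(x)-f^{(p)}(x')|\le L|x-x'|^{s-p}$.

Given priors $\Pi_1$ and $\Pi_2$ for the two hypotheses, let $B_{12}$ be the Bayes factor in favour of monotonicity. The test with critical value $b$ has size and guaranteed power
\[
\alpha(b)=\sup_{f\in\Hol\cap\F_1}P_f(B_{12}<b),\qquad
\beta(b,\delta)=\inf_{f\in\Hol,\ D(f)\ge\delta}P_f(B_{12}<b).
\]
The separation rate is the smallest order of $\delta$ at which the size can be made small and the power close to one. Because $b$ is arbitrary, this formulation covers every prior probability of monotonicity and every non-random calibration. For $1\le s\le2$ the benchmark is the familiar minimax rate $(\log n/n)^{s/(2s+1)}$; see \citet{ds}, \citet{bhl} and \citet{abd} for the frequentist theory.

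The closest earlier work concerns the size of Bayesian tests. It is known that Bayes factors can misclassify functions on the boundary of the null, such as those with flat stretches. \citet{salomond} and \citet{cg} therefore use the posterior probability of an enlarged null, and the former attains the benchmark rate for $s\le1$. \citet{kz} show that rejecting an inequality hypothesis when its posterior probability is below a nominal level can give a size above that level. These findings leave open the possibility that recalibration repairs the Bayes factor. We show that, for the priors considered here, it cannot. In another direction, \citet{gp} obtain optimal tests by aggregating Bayes statistics for individual Haar coefficients. Lower bounds for Gaussian priors in estimation are due to \citet{castillo} and, uniformly over centred priors, to \citet{grs}. The obstacle found here is different, since suitable Gaussian priors estimate H\"older functions at the minimax rate \citep{vv}. We know of no earlier lower bound on the separation rate that covers all centred Gaussian priors and critical values.

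\section{Constrained Gaussian priors}

Let $\Pi$ be the law of a centred Gaussian process on $[0,1]$ with right-continuous paths and $0<\Pi(\F_1)<1$. We call
\[
\Pi_1=\Pi(\cdot\mid\F_1),\qquad \Pi_2=\Pi(\cdot\mid\F_2)
\]
a pair of constrained Gaussian priors. This is the encompassing-prior construction of \citet{kkh}.

Both proposals of \citet{ssw} are built on such pairs. For a fixed set of knots, their Gaussian regression-spline prior is of this form when the non-monotone orthants have equal weights, as they do in their sampling scheme. Their constrained smoothing spline is of this form when the scale is fixed and, within each hypothesis, the initial slope and crossing time have the law induced by a Wiener process with a centred normal starting value. Section~\ref{sec:spline} treats the hierarchical smoothing spline.

Put $T(y)=\Pi(\F_1\mid y)$ and $\phi=-\log T$. Since $B_{12}$ is a constant multiple of $T/(1-T)$, the test accepts monotonicity on a sublevel set of $\phi$. Inside inner products, norms and arguments of $\phi$, we identify a function with its vector of values at the design points. The norm $|\cdot|$ is Euclidean, and $\mathcal C$ is the cone of non-decreasing vectors. If the vector $\theta=\{f(x_i)\}$ has prior $\N(0,\Sigma)$, then its posterior under $\Pi$ is $\N(Ay,A)$, where
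\[
A=\Sigma(I+\Sigma)^{-1},\qquad 0\preceq A\preceq I .
\]
Write $|v|_A^2=v^TAv$.

\begin{proposition}\label{prop:convex}
There is a log-concave function $w:\mathbb R^n\to[0,1]$, vanishing outside $\mathcal C$, such that $T(y)=E\{w(Ay+\theta_0)\}$ with $\theta_0\sim\N(0,A)$. Let $\nu_y$ be the law with density $w/T(y)$ relative to $\N(Ay,A)$, and let $E_y$ denote expectation under $\nu_y$. Then $\phi$ is finite, smooth and convex, and
\begin{equation}\label{eq:deriv}
\nabla\phi(y)=Ay-E_y\theta,\qquad \nabla^2\phi(y)=A-\mathrm{cov}_y(\theta)\preceq A .
\end{equation}
\end{proposition}

\begin{proof}
A right-continuous path is monotone if and only if it is monotone on the rationals. Write the process as a linear function of $\theta$ plus an independent Gaussian remainder. For $\theta$ in the range of $\Sigma$, let $w(\theta)$ be the resulting conditional probability of monotonicity, and put $w=0$ elsewhere. The design points are rational, so $w$ vanishes outside $\mathcal C$.

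Marginals of log-concave functions are log-concave \citep{prekopa}. Hence the conditional probability of monotonicity on a finite set of rationals is log-concave in $\theta$. So is its limit $w$, and so is $T$. Finally,
\[
T(y)=\exp(-|y|_A^2/2)\,E\{w(\theta_0)\exp\ip{y}{\theta_0}\}.
\]
This is positive because $\Pi(\F_1)>0$ and $\N(0,A)$ is equivalent to $\N(0,\Sigma)$. Differentiation gives (\ref{eq:deriv}).
\end{proof}

\section{Separation rates of Bayes factors}

\subsection{A lower bound for all centred Gaussian priors}

\begin{theorem}\label{thm:lower}
Let $s\ge1$, $L>0$ and $0<\eta<1$. There are $c>0$ and $n_0$, depending only on $s$, $L$ and $\eta$, such that for every $n\ge n_0$, every pair of constrained Gaussian priors and every critical value $b$,
\[
\beta\bigl\{b,\ c(\log n/n)^{s/(2s+2)}\bigr\}\le 3\alpha(b)+\eta .
\]
\end{theorem}

For example, a test of size $0.05$ has power at most $0.16$ against some function in $\Hol$ whose largest decrease is of this order.

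The idea is as follows. A prior that can see a dip in any of $K$ places has about $K$ free directions. Along a flat stretch, monotonicity confines all of them, at a cost of order $K\log K$ in $\phi$. The critical value must tolerate this cost. A gentle upward slope removes much of it, and a dip of squared norm comparable with $K\log K$ can then be added unnoticed. An optimal test needs squared norm only of order $\log K$. The difficulty is to prove this for an arbitrary $A$, which need not preserve monotonicity and may shrink different directions by very different amounts.

We begin with the test functions. In this section and Appendix~\ref{app:gap}, $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$, $K$, the prior or $b$. Fix an infinitely differentiable $\psi$, supported in $(0,1)$, with $\psi(1-x)=-\psi(x)$ and $\psi(1/4)=1$. Put $\Lambda_0=\sup|\psi'|$. For an even integer $K$, let $m=\lfloor n/(3K)\rfloor$, $i_j=\lfloor n/3\rfloor+(j-1)m$ and $N_m^2=\sum_{i=0}^m\psi(i/m)^2$. With $\bar x$ the mean of the design points, define
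\[
e_j(x)=\frac1{N_m}\,\psi\Bigl(\frac{nx-i_j}{m}\Bigr)\quad(j=1,\dots,K),\qquad
\ell(x)=\frac{\Lambda_0n}{mN_m}(x-\bar x).
\]

\begin{lemma}\label{lem:geom}
Let $m$ be sufficiently large. The vectors $e_j$ are orthonormal, and $\ell+\sum_jc_je_j\in\F_1$ whenever $\max_j|c_j|\le1$. Moreover,
\begin{equation}\label{eq:geom}
|\ell|\le CK^{3/2},\qquad \sum_{j=1}^K|\ip{\theta}{e_j}|\le CK^{-2}\ip{\theta}{\ell}\quad(\theta\in\mathcal C).
\end{equation}
\end{lemma}

\begin{proof}
The $e_j$ have disjoint supports and $|e_j'|\le\ell'$, which gives the first two claims. The bound on $|\ell|$ follows from $N_m^2\asymp m$ and $n/m\asymp K$.

The entries of $e_j$ sum to zero, so $|\ip{\theta}{e_j}|\le m^{1/2}(\theta_{i_{j+1}}-\theta_{i_j})$ on $\mathcal C$. The sum in (\ref{eq:geom}) is therefore at most $m^{1/2}(\theta_{i_{K+1}}-\theta_{i_1})$. Since $i_1=\lfloor n/3\rfloor$ and $i_{K+1}\le2n/3$, summation by parts gives
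\[
\ip{\theta}{\ell}=\frac{\Lambda_0n}{mN_m}\sum_{i=1}^{n-1}(\theta_{i+1}-\theta_i)\frac{i(n-i)}{2n}\ge cK^2m^{1/2}(\theta_{i_{K+1}}-\theta_{i_1}).\qedhere
\]
\end{proof}

Let $\mathcal E$ be the span of the $e_j$. Let $v_1,\dots,v_K$ be orthonormal eigenvectors of the quadratic form $|v|_A^2$ on $\mathcal E$, with eigenvalues $1\ge a_1\ge\dots\ge a_K\ge0$. For a constant $0<\kappa\le1/8$, put
\[
k=K/2,\qquad a=a_k,\qquad \rho=(K\log K)^{1/2},\qquad \mathcal B=\{v\in\mathcal E:|v|\le\kappa\rho\}.
\]
By the parallelogram law, one of the two vectors $u=\ell\pm\kappa v_1$ satisfies $|u|_A^2\ge\kappa^2a$. Fix that choice. The next result, proved in Appendix~\ref{app:gap}, measures the slack created by a slope.

\begin{proposition}\label{prop:gap}
Let $M>0$, and suppose that $z\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:typical}
|\ip{Az}{\ell}|\le M|\ell|_A,\qquad |\ip{Az}{u}|\le M|u|_A .
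\end{equation}
Let $t$ be the maximum of $\phi$ over $\{z\}\cup(z+\rho\ell+\mathcal B)$. If $K$ and $m$ exceed a constant depending only on $\kappa$ and $M$, then
\[
\Delta:=t-\min_{0\le r\le\rho}\phi(z+r\ell)\ \ge\ c_*a\rho^2,
\]
where $c_*>0$ depends only on $\kappa$ and $M$.
\end{proposition}

With $t$ so defined, convexity of $\phi$ gives
\begin{equation}\label{eq:hull}
\phi(z+r\ell+v)\le t\qquad(0\le r\le\rho,\ v\in\mathcal E,\ |v|\le\kappa r).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=\eta/64$ and $M^2=8/\eta$, and let $K$ be an even integer nearest to $c_1(n/\log n)^{1/(2s+2)}$. Any function $\rho(d_0\ell+\sum_jd_je_j)$ with all $|d_j|\le1$ has H\"older norm at most $CK^s\rho/N_m\le CK^{s+1}(\log K/n)^{1/2}$. Here $s\ge1$ is used for the linear term. We fix $c_1$ small enough that all these functions belong to $\Hol$. Then $\rho/N_m\asymp(\log n/n)^{s/(2s+2)}$.

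\emph{Step 1: what the size implies.} Let $\mathcal A$ be the acceptance region, which is convex, and write $\alpha=\alpha(b)$. Let $z\sim\N(0,I)$. Let $\Omega$ be the event that (\ref{eq:typical}) holds, $z\in\mathcal A$, and $z+\rho\ell+\mathcal B\subset\mathcal A$. Since $A^2\preceq A$, Chebyshev's inequality shows that (\ref{eq:typical}) fails with probability at most $\eta/4$. Also $\pr(z\notin\mathcal A)\le\alpha$.

For the third condition, let $\omega=\sum_j\omega_je_j$, where the $\omega_j$ are uniform on $[-1,1]$ and independent of each other and of $z$. The function $\rho(\ell+\omega)$ lies in $\Hol\cap\F_1$, so $\pr(z+\rho\ell+\rho\omega\notin\mathcal A)\le\alpha$. Fix a $z$ for which $z+\rho\ell+\mathcal B\not\subset\mathcal A$. By separation within $\mathcal E$, there is a unit vector $d\in\mathcal E$ such that $z+\rho\ell+\rho\omega\notin\mathcal A$ whenever $\ip{d}{\omega}>\kappa$. The variable $\ip{d}{\omega}$ is symmetric and log-concave with variance $1/3$. A log-concave density on the line is bounded by the reciprocal of its standard deviation, so $\pr(\ip{d}{\omega}>\kappa)\ge1/2-2\kappa$. Thus the third condition fails with probability at most $\alpha/(1/2-2\kappa)\le2\alpha+16\kappa$. Altogether,
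\begin{equation}\label{eq:omega}
\pr(\Omega)\ge1-3\alpha-\eta/2 .
\end{equation}

\emph{Step 2: the alternatives.} Let $Q$ be the orthogonal projection on the span of $v_{k+1},\dots,v_K$. The numbers $Q_{jj}=\ip{e_j}{Qe_j}$ lie in $[0,1]$ and sum to $K/2$. Hence $J=\{j:Q_{jj}\ge1/4\}$ has at least $K/3$ elements. Put $\Lambda=\Lambda_0+2$, $\lambda=\min(c_*/\Lambda^2,1/\Lambda)$, and
\[
f_j=\lambda\rho(\ell+\Lambda Qe_j)\qquad(j\in J),
\]
where $Qe_j$ is read as the function $\sum_i\ip{e_i}{Qe_j}e_i$. These functions lie in $\Hol$ and do not depend on $z$. Comparing their values at $(i_j+m/4)/n$ and $(i_j+3m/4)/n$ gives
\[
D(f_j)\ge\lambda\rho(2\Lambda Q_{jj}-\Lambda_0/2)/N_m\ge\lambda\rho/N_m\ge c(\log n/n)^{s/(2s+2)}.
\]

\emph{Step 3: most alternatives are accepted.} Suppose that $\Omega$ occurs. The maximum $t$ is attained in $\mathcal A$, so $\{\phi\le t\}\subset\mathcal A$. Put $y_0=z+\lambda\rho\ell$ and $\Delta_0=t-\phi(y_0)$. The function $r\mapsto t-\phi(z+r\ell)$ is concave and non-negative on $[0,\rho]$, and $\lambda\le1/2$. Therefore $\Delta_0\ge\lambda\Delta\ge\lambda c_*a\rho^2$. By (\ref{eq:hull}), $\phi\le t$ on $y_0+\lambda\mathcal B$. By convexity, the projection of $\nabla\phi(y_0)$ on $\mathcal E$ then has norm at most $\Delta_0/(\lambda\kappa\rho)$.

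Since $|Qe_j|_A^2\le a$, (\ref{eq:deriv}) gives
\[
\phi(z+f_j)\le t-\Delta_0+\lambda\rho\Lambda\ip{\nabla\phi(y_0)}{Qe_j}+\lambda^2\Lambda^2a\rho^2/2 .
\]
The last term is at most $\Delta_0/2$ by the choice of $\lambda$. The squares of the gradient terms sum over $j$ to at most $\Lambda^2\Delta_0^2/\kappa^2$, so at most $4\Lambda^2/\kappa^2$ of those terms exceed $\Delta_0/2$. For every other $j\in J$ we have $z+f_j\in\mathcal A$. With (\ref{eq:omega}), this yields
\[
\frac1{|J|}\sum_{j\in J}P_{f_j}(B_{12}<b)\le3\alpha+\frac\eta2+\frac{12\Lambda^2}{\kappa^2K},
\]
which is at most $3\alpha+\eta$ for large $n$.
\end{proof}

\subsection{A prior that attains the bound}

Divide the design into $K$ blocks of consecutive points, whose sizes $n_j$ differ by at most one. Let $\bar f_j$, $\bar y_j$ and $\bar\epsilon_j$ denote block averages.

\begin{lemma}\label{lem:blocks}
If $1\le s\le2$, $2\le K\le n$ and $f\in\Hol$, then $D(f)\le3\max_{i\le j}(\bar f_i-\bar f_j)+CK^{-s}$.
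\end{lemma}

\begin{proof}
Let $\tilde f$ interpolate the values $\bar f_j$ linearly between the block centroids, and extend it linearly to the two ends. This operation is local, has bounded weights and reproduces affine functions. On an interval of length $O(1/K)$, $f$ is within $CK^{-s}$ of an affine function. Hence $\sup|f-\tilde f|\le CK^{-s}$.

Between the extreme centroids, the largest decrease of $\tilde f$ is $\max_{i\le j}(\bar f_i-\bar f_j)$. Each end segment is no longer than the adjacent spacing of centroids, and so adds at most the same amount.
\end{proof}

In particular, take $K\asymp(n/\log n)^{1/(2s+1)}$ and reject when $\max_{i\le j}(\bar y_i-\bar y_j)$ exceeds a large multiple of $(K\log n/n)^{1/2}$. By the lemma and a union bound, this classical test attains the benchmark rate. The best Gaussian Bayes factor uses fewer blocks.

\begin{theorem}\label{thm:upper}
Let $1\le s\le2$ and $K=\lceil(n/\log n)^{1/(2s+2)}\rceil$. Let $\Pi$ be the law of a step function with independent heights $\N(0,1/n_j)$ on the $K$ blocks. Choose $b_n$ so that the test rejects when $T(y)<K^{-2K}$. Then $\sup_{f\in\F_1}P_f(B_{12}<b_n)\to0$, and for some $C_1$ depending only on $s$ and $L$,
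\[
\beta\bigl\{b_n,\ C_1(\log n/n)^{s/(2s+2)}\bigr\}\to1 .
\]
\end{theorem}

\begin{proof}
A posteriori the heights are independent $\N\{\bar y_j/2,1/(2n_j)\}$ variables. If $f\in\F_1$, the $\bar f_j$ are non-decreasing, so $T(y)\ge T(\epsilon)$. Let $d=(K/n)^{1/2}$, so that $1/2\le n_jd^2\le2$. Given data $\epsilon$, the posterior density of the $j$th height on $[0,d]$ is at least $d^{-1}\exp(-5-n_j\bar\epsilon_j^2/2)$. Confining that height to the $j$th of $K$ equal subintervals of $[0,d]$ gives
\[
T(\epsilon)\ge K^{-K}\exp\Bigl(-5K-\tfrac12\sum_jn_j\bar\epsilon_j^2\Bigr).
\]
The sum is $\chi^2_K$, which proves the first claim.

Now let $f\in\Hol$ have $D(f)\ge\delta=C_1(\log n/n)^{s/(2s+2)}$. For large $C_1$, Lemma~\ref{lem:blocks} gives $i<j$ with $\bar f_i-\bar f_j\ge\delta/4$. Then $\bar y_i-\bar y_j\ge\delta/8$ with probability at least $1-\exp(-cn\delta^2/K)$. On that event, these two heights are in increasing order with posterior probability at most $\exp(-cn\delta^2/K)$. Since $n\delta^2/K\ge cC_1^2K\log n$, this is below $K^{-2K}$ when $C_1$ is large.
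\end{proof}

\section{Hierarchical constrained smoothing splines}\label{sec:spline}

A hyperprior on the scale takes a test outside Theorem~\ref{thm:lower}, and one might hope that it restores the minimax rate. For the constrained smoothing spline it does not.

Write $f(x)=f(0)+\int_0^xg$. Draw independently $f(0)\sim\N(0,1)$, $G\sim\N(0,1)$, a crossing time $\xi\sim\N(1,1)$, and a scale $\tau$. The scale is zero with probability $1/3$, and otherwise has a gamma law with fixed parameters. There are three cases.
\begin{itemize}
\item If $\tau=0$, set $g\equiv|G|$ and reset $\xi$ to $\infty$.
\item If $\tau>0$ and $\xi<0$, let $g$ be a Wiener process with scale $\tau$ started at $G$.
\item If $\tau>0$ and $\xi>0$, let $g$ be a Wiener process with scale $\tau$, started at $|G|$ and conditioned to reach zero for the first time at $\xi$.
\end{itemize}
Let $\Pi_1$ and $\Pi_2$ be the laws of $f$ given $\xi>1$ and given $\xi<1$. This is the prior in Section~5 of \citet{ssw}, except that we hold fixed the gamma parameter and the error variance, which they estimate, and we supply priors for $f(0)$ and $g(0)$.

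\begin{theorem}\label{thm:spline}
Let $1\le s\le2$ and $\delta_n=n^{-s^2/\{(s+1)(2s+1)\}}$. For the priors just described there are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] There are functions $f_n\in\Hol\cap\F_1$ with $P_{f_n}\{B_{12}\le\exp(-cn^{1/(s+1)})\}\to1$.
\item[(ii)] For every sequence of critical values, $\beta(b_n,c\delta_n)\le\alpha(b_n)+o(1)$.
\item[(iii)] For some sequence of critical values, $\alpha(b_n)\to0$ and $\beta(b_n,C\delta_n)\to1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:spline}. The function in part (i) is flat on the left half of the interval and rises in small smooth steps on the right half. To follow the steps, the prior needs $\tau$ not to be too small. With such a $\tau$, a positive Wiener path is very unlikely to stay near zero along the flat half. The unconstrained path has no such difficulty, because its oscillations about zero cancel on integration.

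\section{Discussion}

Table~\ref{tab:rates} collects the rates. Replacing $2s+1$ by $2s+2$ is the change that usually comes with a second covariate. In this sense, a Bayes factor formed from one centred Gaussian prior costs exactly one dimension.

\begin{table}[ht]
\centering
\caption{\label{tab:rates}Separation rates for $1\le s\le2$, and their exponents at the two ends of this range.}
\medskip
\begin{tabular}{llcc}
Test & Rate & $s=1$ & $s=2$\\[2pt]
Minimax & $(\log n/n)^{s/(2s+1)}$ & $1/3$ & $2/5$\\
Best constrained Gaussian priors & $(\log n/n)^{s/(2s+2)}$ & $1/4$ & $1/3$\\
Hierarchical smoothing spline & $n^{-s^2/\{(s+1)(2s+1)\}}$ & $1/6$ & $4/15$
\end{tabular}
\end{table}

These are asymptotic worst-case statements, and they are compatible with good performance on particular curves at $n=100$. They do show that tuning the covariance of a single centred process, the prior probability of monotonicity and the critical value cannot produce a rate-optimal test in this range of $s$. They do not cover mixtures over sets of knots, such as the variable-selection regression splines of \citet{ssw}, priors with a non-zero mean, or an unknown error variance. For $s>2$ we have proved only the lower bound of Theorem~\ref{thm:lower}.

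\appendix

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Constants may depend on $\kappa$ and $M$. Since $\Delta\ge0$, we may assume that $a>0$. Put $r_0=\kappa\rho a^{1/2}$.

\subsection{The case $a\rho^2\le1$}

We use the following inequality of \citet{harge}. If a probability measure has a log-concave density relative to a Gaussian measure, and each is translated to have mean zero, then every convex function has no larger an integral under the first than under the second.

For $0\le x\le r_0$, let $y=z+xu/|u|_A$ and $\Gamma(x)=\phi(y)$. Here $r_0\le1$, and $y=z+r\ell\pm\kappa rv_1$ with $r=x/|u|_A\le\rho$. By (\ref{eq:hull}), $\phi\le t$ both at $y$ and at its reflection $z+r\ell\mp\kappa rv_1$. At their midpoint $\phi\ge t-\Delta$. Hence
\begin{equation}\label{eq:osc}
t-2\Delta\le \Gamma(x)\le t\qquad(0\le x\le r_0).
\end{equation}

Let $X=\ip{\theta}{u}/|u|_A$. For large $K$, (\ref{eq:geom}) shows that $X\ge0$ on $\mathcal C$, and hence under $\nu_y$. Under $\N(Ay,A)$, $X$ has variance one and mean at most $M+1$, by (\ref{eq:typical}). By (\ref{eq:deriv}), $\Gamma'(x)$ is this mean minus $\mu=E_yX$, and $\Gamma''(x)=1-\mathrm{var}_y(X)$.

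Suppose that $|\Gamma'(x)|\le1$, so that $\mu\le M+2$. Apply Harg\'e's inequality to the convex function $q\mapsto q^2-\{\min(q+\mu,0)\}^2$ of the centred variable. With $Z$ standard normal, we obtain
\[
\mathrm{var}_y(X)\le1-E[\{\min(Z+\mu,0)\}^2]\le1-c_0,
\]
where $c_0=E[\{\min(Z+M+2,0)\}^2]\in(0,1)$. Thus $\Gamma''\ge c_0$ wherever $|\Gamma'|\le1$.

Since $\Gamma$ is convex, the set where $|\Gamma'|\le c_0r_0/4$ is an interval, possibly empty, and its length is at most $r_0/2$. So $\Gamma'$ has constant sign and modulus at least $c_0r_0/4$ on some subinterval of $[0,r_0]$ of length $r_0/4$. By (\ref{eq:osc}), $2\Delta\ge c_0r_0^2/16$, as required.

\subsection{The case $a\rho^2>1$}

We suppose that $\Delta<r_0^2/4$ and derive a contradiction.

Define $U:\mathbb R^k\to\mathcal E$ by $Ux=\sum_{i\le k}x_iv_i/a_i^{1/2}$. Then $U^TAU=I$, and $U$ has operator norm $a^{-1/2}$. If $\theta_0\sim\N(0,A)$, then $U^T\theta_0$ is standard normal and independent of $\zeta=\theta_0-AUU^T\theta_0$. The function $\Psi(y)=E\{w(Ay+\zeta)\}$ is log-concave, and
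\[
T(y)=\int\Psi(y+Ux)\gamma(x)\,dx,
\]
where $\gamma$ is the standard normal density on $\mathbb R^k$. Under $\nu_y$, the vector $X=U^T(\theta-Ay)$ has density and mean
\begin{equation}\label{eq:marg}
q_y(x)=\Psi(y+Ux)\gamma(x)/T(y),\qquad E_yX=-U^T\nabla\phi(y).
\end{equation}
We show that the integrand for $T$ is spread out at $y_1=z+\rho\ell$ and sharply peaked at $z$, and then interpolate.

\paragraph{The sloping end.} We claim that
\begin{equation}\label{eq:wide}
\Psi(y_1+Ux')\ge e^{-t}\qquad(|x'|\le r_0/4).
\end{equation}
Minimize $|x-x'|^2/2-\phi(y_1+Ux)$ over $|x|\le r_0$. On this ball $Ux\in\mathcal B$, so the objective is at least $9r_0^2/32-t$ on the boundary. At the origin it is at most $r_0^2/32-t+\Delta$, which is smaller. Hence there is an interior minimizer $x^*$. Put $y^*=y_1+Ux^*$. The first-order condition and (\ref{eq:marg}) give $x'=x^*+E_{y^*}X$. By Jensen's inequality,
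\[
\log\Psi(y_1+Ux')\ge E_{y^*}\log\Psi(y^*+UX)=\log T(y^*)+\int q_{y^*}\log\frac{q_{y^*}}{\gamma}\ge-t .
\]
This proves (\ref{eq:wide}). As $r_0>\kappa$, it holds in particular for $|x'|\le\kappa/4$.

\paragraph{The flat end.} Take $r=\rho a^{1/2}K^{-3/2}\le\rho$. By (\ref{eq:deriv}),
\[
t-\Delta\le\phi(z+r\ell)\le t+r\ip{\nabla\phi(z)}{\ell}+r^2|\ell|^2/2 .
\]
Combining this with (\ref{eq:deriv}), (\ref{eq:geom}), (\ref{eq:typical}) and $\max(1,\Delta)<a\rho^2$, we find that
\[
E_z\ip{\theta}{\ell}\le M|\ell|+\Delta/r+r|\ell|^2/2\le C\rho a^{1/2}K^{3/2}.
\]
Since $\nu_z$ is carried by $\mathcal C$, (\ref{eq:geom}) now gives $E_z\sum_j|\ip{\theta}{e_j}|\le C(a\log K)^{1/2}$.

We have $U^T\theta=\sum_j\ip{\theta}{e_j}U^Te_j$ and $|U^Te_j|\le a^{-1/2}$. By Markov's inequality, $q_z$ therefore gives mass at least $1/2$ to a translate of a symmetric polytope in $\mathbb R^k$ with at most $2K$ vertices, each of norm at most $C(\log K)^{1/2}$. This polytope is covered by the simplices spanned by the origin and $k$ of its vertices. By Hadamard's inequality, its volume is at most
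\[
2^{2K}\{C(\log K)^{1/2}\}^k/k!\le\{C(\log K)^{1/2}/K\}^k .
\]
As $T(z)\ge e^{-t}$, there is a point $x''$ with
\begin{equation}\label{eq:peak}
\Psi(z+Ux'')\gamma(x'')\ge e^{-t}\{cK(\log K)^{-1/2}\}^k .
\end{equation}

\paragraph{Interpolation.} The function $\Psi(y+Ux)\gamma(x)$ is jointly log-concave in $(y,x)$. Give weight $3/4$ to $(z,x'')$ and weight $1/4$ to $(y_1,x')$, where $|x'|\le\kappa/4$. By (\ref{eq:wide}) and (\ref{eq:peak}), at $y=z+\rho\ell/4$ this function is at least
\[
e^{-t}\{cK^{3/4}(\log K)^{-3/8}\}^k
\]
for all $x$ in a ball of radius $\kappa/16$. That ball has volume at least $(cK^{-1/2})^k$. Integrating over it gives
\[
\Delta\ge t+\log T(z+\rho\ell/4)\ge k\log\{cK^{1/4}(\log K)^{-3/8}\}=\{1/8-o(1)\}\rho^2 .
\]
For large $K$ this contradicts $\Delta<r_0^2/4\le\rho^2/256$. \qed

\section{Proof of Theorem~\ref{thm:spline}}\label{app:spline}

\subsection{Notation and prior mass}

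Constants now depend on $s$, $L$ and the gamma parameters. Let $p_f$ be the density of $P_f$, let $\bar p_j=\int p_f\,d\Pi_j(f)$, and put $\omega_n=n^{1/(s+1)}$. We use two standard facts; see \citet{ggv}. First, for any event $\Omega$,
\begin{equation}\label{eq:fubini}
E_f(1_\Omega\,\bar p_j/p_f)=\int P_{\tilde f}(\Omega)\,d\Pi_j(\tilde f).
\end{equation}
Second, if $\Pi_j(\tilde f:|\tilde f-f|\le r)\ge\pi_*$, then
\begin{equation}\label{eq:elbo}
P_f\bigl(\bar p_j/p_f\ge\pi_*e^{-r^2}\bigr)\ge1-e^{-r^2/8}.
\end{equation}
Indeed, by Jensen's inequality on this ball, $\log(\bar p_j/p_f)$ is at least $\log\pi_*-r^2/2$ plus a centred normal variable of variance at most $r^2$.

The first bound below is the usual one for a rescaled integrated Wiener process \citep{vv}. The second reflects the extra cost of positivity.

\begin{lemma}\label{lem:mass}
For all small $h$,
\begin{align*}
\Pi_2(\tilde f:\sup|\tilde f-f|\le Ch^s)&\ge\exp(-C/h)&&(f\in\Hol),\\
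\Pi_1(\tilde f:\sup|\tilde f-f|\le Ch^s)&\ge\exp(-C/h^2)&&(f\in\Hol\cap\F_1).
\end{align*}
\end{lemma}

\begin{proof}
Extend $f$ to the line, by constants if $s=1$ and by its end tangents if $s>1$. Let $f_h$ be its convolution with a fixed smooth symmetric probability density, rescaled to have support $[-h,h]$. Then $\sup|f_h-f|\le Ch^s$, $\sup|f_h'|\le L$ and $\sup|f_h''|\le Ch^{s-2}$. If $f$ is monotone, so is $f_h$.

For a standard Wiener process $W$ on $[0,1]$ and $0<r\le1$,
\[
\pr(\sup|W|\le r)\ge\exp(-Cr^{-2}),\qquad
\pr\Bigl(\sup_x\Bigl|\int_0^xW\Bigr|\le r\Bigr)\ge\exp(-Cr^{-2/3}).
\]
The first bound is classical and the second is due to \citet{ks}. By the Cameron--Martin formula, translating a symmetric event for $\tau W$ by $f_h'-f_h'(0)$ multiplies its probability by at least $\exp(-Ch^{2s-4}/\tau^2)$.

For $\Pi_2$, restrict to $\xi<0$, to $h^{s-3/2}\le\tau\le2h^{s-3/2}$, and to an intercept and initial slope within $h^s$ of those of $f_h$. This has probability at least $\exp(-C/h)$. The translation and the second small-ball bound, with $r=h^s/\tau$, each contribute a factor at least $\exp(-C/h)$.

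For $\Pi_1$, restrict to $2\le\xi\le3$, to $h^{s-1}\le\tau\le2h^{s-1}$, to an intercept within $h^s$ of $f_h(0)$, and to $2h^s\le g(0)-f_h'(0)\le3h^s$. This has probability at least a power of $h$. For an unconditioned Wiener process, the event that $h^s\le g-f_h'\le4h^s$ on $[0,1]$ has probability at least $\exp(-C/h^2)$, by the translation and the first small-ball bound. Paths in this event are positive. On positive paths, the conditioned law on $[0,1]$ has density $\chi\{\xi-1,g(1)\}/\chi\{\xi,g(0)\}$ relative to the unconditioned law, where
\[
\chi(t,x)=x(2\pi\tau^2t^3)^{-1/2}\exp\{-x^2/(2\tau^2t)\}
\]
is the first-passage density. On our event the ratio is at least $ch^s\exp(-C/\tau^2)$. Since $s\le2$, this is at least $\exp(-C/h^2)$.
\end{proof}

Apply (\ref{eq:elbo}) and the first bound with $h=n^{-1/(2s+1)}$, together with Markov's inequality $P_f(\bar p_2/p_f>n)\le1/n$. Uniformly over $f\in\Hol$, these give
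\begin{equation}\label{eq:reduce}
\log B_{12}=\log(\bar p_1/p_f)+o_{P_f}(\omega_n).
\end{equation}

\subsection{Proof of part (i)}

Let $h\sim n^{-1/(2s+2)}$ be a multiple of $1/n$, so that $nh^{2s}\sim h^{-2}\sim\omega_n$. Define
\[
f_n(x)=c_2h^s\{v(x)-\sin v(x)\},\qquad v(x)=\pi\max(x-1/2,0)/h .
\]
For a small constant $c_2$, this function belongs to $\Hol\cap\F_1$. Let $q=\lfloor n/6\rfloor$. Let $I$ be the set of $i$ with $1/2\le x_i\le1-2h$ and $\sin v(x_i)\le-1/4$, so that $|I|\ge cn$. Consider the linear functionals
\begin{align*}
S_1(f)&=q^{-1}\sum_{i\le q}\{f(x_{i+2q})-f(x_i)\},\\
S_2(f)&=|I|^{-1}\sum_{i\in I}\{f(x_i+2h)-2f(x_i+h)+f(x_i)\}.
\end{align*}
We have $S_1(f_n)=0$ and $S_2(f_n)\ge c_2h^s$. We claim that
\begin{equation}\label{eq:small}
\Pi_1(\mathcal G)\le\exp(-c/h^2),\qquad \mathcal G=\{f:S_1(f)\le h^s,\ S_2(f)\ge c_2h^s/2\}.
\end{equation}

Condition on $\tau$, $g(0)$ and $\xi>1$. If $\tau=0$, then $S_2(f)=0$. Otherwise $g=|V|$ on $[0,1]$, where $V$ is a three-dimensional Brownian bridge with scale $\tau$ that ends at the origin at time $\xi$; see \citet{ck} and Proposition~1 of \citet{ssw}. For $x+d\le1$,
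\[
V(x+d)=\frac{\xi-x-d}{\xi-x}\,V(x)+\tau\zeta_d(x).
\]
Here $\zeta_d(x)$ is independent of the path up to $x$, and its coordinates are independent centred normal variables with variance $d(\xi-x-d)/(\xi-x)$.

\paragraph{Small scale: $\tau\le h^{s-1}$.} The last display gives $g(x+h)-g(x)\le\tau|\zeta_h(x)|$. The $i$th term of $S_2$ is the integral of $g(x+h)-g(x)$ over $[x_i,x_i+h]$, and each $x$ belongs to at most $nh+1$ of these intervals. By the Cauchy--Schwarz inequality,
\[
S_2(f)\le C\tau hR^{1/2}\le Ch^sR^{1/2},\qquad R=\int_0^{1-h}|\zeta_h(x)|^2dx .
\]
Now $R/h^2$ is the average over $0\le x<h$ of $h^{-1}\sum_j|\zeta_h(x+jh)|^2$. For each $x$ the sum has at most $1/h$ terms, and they are independent. Each of the averaged variables is therefore stochastically smaller than a chi-squared variable with at most $3/h$ degrees of freedom. Jensen's inequality gives $E\exp\{R/(4h^2)\}\le2^{3/(2h)}$. On $\mathcal G$ we have $R\ge c$, and this has probability at most $\exp(-c/h^2)$.

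\paragraph{Large scale: $\tau>h^{s-1}$.} Put $d=6400h^2$. Given the path up to $x\le1/2-d$, the first coordinate of $V(x+d)$ is normal with variance at least $\tau^2d/2$. Its density is thus at most $(80\pi^{1/2}h^s)^{-1}$. Since $g(x+d)$ is at least the modulus of that coordinate, the conditional expectation of $\exp\{-g(x+d)/(20h^s)\}$ is at most $(2\pi^{1/2})^{-1}<e^{-1}$.

Let $j_0=\lfloor1/(10d)\rfloor-1$. As $f$ is monotone, $S_1(f)\ge\int_{1/5}^{3/10}g$. This integral is at least $d$ times the average over $1/5\le x<1/5+d$ of $\sum_{j=1}^{j_0}g(x+jd)$. Jensen's inequality and successive conditioning give
\[
E\exp\{-S_1(f)/(20dh^s)\}\le e^{-j_0}.
\]
Hence $S_1(f)\le h^s$ has probability at most $\exp\{2-1/(20d)\}$. This completes the proof of (\ref{eq:small}).

Now let $\Omega=\{S_1(y)\le h^s/2,\ S_2(y)\ge3c_2h^s/4\}$. Under $P_f$, each $S_j(y)$ is normal with mean $S_j(f)$ and variance at most $C/n$. Therefore $P_{f_n}(\Omega)\to1$, while $P_f(\Omega)\le\exp(-c\omega_n)$ for every $f\notin\mathcal G$. By (\ref{eq:fubini}), (\ref{eq:small}), Markov's inequality and (\ref{eq:reduce}), there is a $c_3>0$ such that
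\begin{equation}\label{eq:null}
P_{f_n}(\log B_{12}\le-2c_3\omega_n)\to1 .
\end{equation}

\subsection{Proof of parts (ii) and (iii)}

Let $f_n^*(x)=c_4\delta_n\psi(x/\delta_n^{1/s})$. For small $c_4$ this function lies in $\Hol$, and $D(f_n^*)\ge2c_4\delta_n$. Since $n\delta_n^{2+1/s}=\omega_n$, we have $|f_n^*|^2\le Cc_4^2\omega_n$. The component $\tau=0$ gives $\Pi_1(f:|f|\le1)\ge c/n$. Applying (\ref{eq:elbo}) with $r=|f_n^*|+1$, and then (\ref{eq:reduce}), shows that for small enough $c_4$,
\begin{equation}\label{eq:alt}
P_{f_n^*}(\log B_{12}\ge-c_3\omega_n)\to1 .
\end{equation}
For those $n$ with $\log b_n>-c_3\omega_n$, the size is $1-o(1)$ by (\ref{eq:null}). For the others, the power at $f_n^*$ is $o(1)$ by (\ref{eq:alt}). This proves (ii).

For (iii), apply (\ref{eq:elbo}) and the second bound of Lemma~\ref{lem:mass} with $h=n^{-1/(2s+2)}$. By (\ref{eq:reduce}), there is a $C_2$ such that $b_n=\exp(-C_2\omega_n)$ has $\alpha(b_n)\to0$.

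Let $f\in\Hol$ have $D(f)\ge\delta=C_3\delta_n$. Lemma~\ref{lem:blocks}, with $K=\lceil(C/\delta)^{1/s}\rceil$, gives $i<j$ such that $\bar f_i-\bar f_j\ge\delta/4$. The event $\bar y_i-\bar y_j\ge\delta/8$ has $P_f$-probability tending to one, uniformly in $f$. Under any monotone function, its probability is at most
\[
\exp(-cn\delta^2/K)\le\exp(-cC_3^{2+1/s}\omega_n).
\]
By (\ref{eq:fubini}), Markov's inequality and (\ref{eq:reduce}), $P_f(B_{12}<b_n)\to1$ uniformly, once $C_3$ is large enough. \qed

\end{document}
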